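\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\lral}{\mathop{\Longrightarrow}\limits}
\newcommand{\rew}{\mathop{\longrightarrow}\limits}
\newcommand{\er}[1]{\overline{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}

\begin{document}

\pagestyle{plain}

\title{A Short Proof of the Generalized Lifting Lemma
  for Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The lifting lemma transfers an SLD-derivation of a query to every more
general query. Payet and Mesnard showed that, for definite clauses
satisfying four syntactic conditions, some arguments may be left out of
the comparison, provided that in the new query they are instances of
prescribed terms. We give a short proof of their theorem, for arbitrary
queries and clause bodies. It separates two tasks that the original proof
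performs together. The arguments are first exchanged in a rewriting step,
where neither unification nor renaming occurs. That step is then lifted
in the classical way, without reference to the conditions.
\end{abstract}

\section*{Contents}
\begin{enumerate}
\item Introduction
\item Preliminaries
\item Neutral Arguments and Lifting
\item Syntactic Criteria for DN Filters
\item Examples
\item Related Works
\item Conclusion
\end{enumerate}

\section{Introduction}

Lifting lemmas have accompanied resolution from its beginning
\cite{Rob65}. They were designed for completeness proofs, but they also
serve to show that a query has an infinite derivation. For logic
programs, the classical statement is the following.

\begin{theorem}[Lifting \cite{Apt97}]\label{thm-classical}
  Let $P$ be a logic program and $Q'$ be more general than $Q$. Every
  SLD-derivation $\xi$ of $P\cup\{Q\}$ is matched by a prefix of an
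  SLD-derivation of $P\cup\{Q'\}$ that uses the same clauses, selects
  atoms in the same positions, and whose queries are more general than
  the corresponding queries of $\xi$.
\end{theorem}

So a derivation that leads from a query to a more general one can be
repeated forever. This test is defeated by an argument that keeps growing.

\begin{example}\label{ex-down}
  The clause $d(s(x),y)\leftarrow d(x,[x|y])$ produces the derivation
  \[ d(z,[\,]) \lral d(x_1,[x_1]) \lral d(x_2,[x_2,s(x_2)]) \lral \cdots \]
  in which no query is more general than an earlier one. Yet the second
  argument of $d$ can never prevent a step. \qed
\end{example}

Payet and Mesnard \cite{PM02} call such an argument \emph{neutral}. They
extend Theorem~\ref{thm-classical} to a comparison of queries in which
the arguments at certain distinguished positions only have to pass a
test. Their main theorem (Theorem~5 of \cite{PM02},
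Theorem~\ref{thm-main} below) says that this is legitimate when the tests
have the form ``is an instance of $u$'' and the clauses satisfy four
syntactic conditions. Its proof occupies an appendix of several pages,
much of which keeps the variables of two derivation steps apart.

We prove the same theorem with two lemmas of a few lines each. Write
$\lral$ for an SLD-derivation step, and $\rew$ for the plain replacement
of the head of a clause instance by its body. Suppose that $Q\lral Q_1$
with mgu $\theta$, and that $Q'\eta$ coincides with $Q$ outside the
distinguished positions. The proof descends through three rows:
\[\begin{array}{ccc}
  Q\theta      & \rew  & Q_1 \\
  Q'\eta\theta & \rew  & R   \\
  Q'           & \lral & Q'_1 \rlap{\;.}
\end{array}\]
The first row is the given step, read after its mgu has been applied. The
second row differs from it only at distinguished positions
(Lemma~\ref{lem-exchange}). The third row is more general than the second
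(Lemma~\ref{lem-resolvent}). Lemma~\ref{lem-exchange} involves no
unification and Lemma~\ref{lem-resolvent} involves no distinguished
position, so no renaming between the two derivation steps has to be
tracked. The only outside result used for the main theorem is the
existence of most general unifiers. In particular,
Theorem~\ref{thm-classical} is obtained as a special case and is not
assumed.

Section~\ref{sect-prelim} fixes the notations and proves the first lemma.
Section~\ref{sect-neutral} recalls the framework of \cite{PM02} and passes
from single steps to derivations. The second lemma and the main theorem
are in Section~\ref{sect-criteria}. Section~\ref{sect-examples}
illustrates the argument, and Section~\ref{sect-related} compares it with
earlier proofs and gives the origin of its ingredients.

\section{Preliminaries}\label{sect-prelim}

Our conventions are those of \cite{Apt97,PM02}. A \emph{program} is a
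finite set of definite clauses and a \emph{query} is a finite sequence of
atoms. Bold letters denote possibly empty queries. An \emph{expression}
is a term, an atom, a query or a clause, and $Var(E)$ is the set of
variables of $E$. For any substitution $\sigma$, we say that $E\sigma$ is
an \emph{instance} of $E$ and that $E$ is \emph{more general} than
$E\sigma$. If $\sigma$ is a renaming, that is, a permutation of
variables, then $E\sigma$ is a \emph{variant} of $E$. A unifier $\theta$
of two atoms is an \emph{mgu} if each of their unifiers has the form
$\theta\delta$. Two atoms that unify have an mgu \cite{Rob65}.

Let $Q:=\A,G,\C$ be a query whose $k$-th atom is $G$. Let
$H\leftarrow\B$ be a variant of a clause $c$ that is variable disjoint
with $Q$, and let $\theta$ be any mgu of $G$ and $H$. Then
\[ Q \lral_{c,k}^{\theta} (\A,\B,\C)\theta \]
is an \emph{SLD-derivation step} with \emph{input clause}
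$H\leftarrow\B$. We omit the labels that are not needed. An
\emph{SLD-derivation} of $P\cup\{Q_0\}$ is a maximal sequence of such
steps that starts at $Q_0$, uses clauses of $P$, and is
\emph{standardized apart}: no input clause shares a variable with $Q_0$
or with an earlier mgu or input clause.

We also use a kind of step that leaves the rest of the query untouched.

\begin{definition}[Rewriting Step]
  If $H\leftarrow\B$ is an instance of $c$ and $H$ is the $k$-th atom of
  the query $\A,H,\C$, then we write $\A,H,\C \rew_{c,k} \A,\B,\C$.
\end{definition}

No condition on variables is imposed here. Directly from the definitions,
\begin{equation}\label{eq-step}
  Q \lral_{c,k}^{\theta} Q_1 \quad\text{implies}\quad
  Q\theta \rew_{c,k} Q_1 \;.
\end{equation}

Each of our two lemmas is one application of the next observation.

\begin{proposition}\label{prop-glue}
  Let $E_1,\dots,E_m$ be pairwise variable disjoint expressions and let
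  $E_i\sigma_i$ be an instance of $E_i$ for each $i$. Then a single
  substitution $\rho$ satisfies $E_i\rho=E_i\sigma_i$ for all $i$.
\end{proposition}
\begin{proof}
  Let $\rho$ agree with $\sigma_i$ on $Var(E_i)$. \qed
\end{proof}

The first lemma is a converse to (\ref{eq-step}). It is the usual lifting
argument.

\begin{lemma}\label{lem-resolvent}
  Suppose that $Q\alpha \rew_{c,k} R$ for some substitution $\alpha$, and
  let $c'$ be a variant of $c$ that is variable disjoint with $Q$. Then
  there is a step $Q\lral_{c,k} Q_1$ with input clause $c'$, and in every
  such step $Q_1$ is more general than $R$.
\end{lemma}
\begin{proof}
  Write $Q=\A,G,\C$ with $G$ in position $k$, and $c'=H\leftarrow\B$. The
  instance of $c$ that rewrites $Q\alpha$ is also an instance of $c'$. By
  Proposition~\ref{prop-glue}, some $\rho$ maps $c'$ to this instance and
  $Q$ to $Q\alpha$. Thus $G\rho=H\rho$ and $(\A,\B,\C)\rho=R$. So $G$ and
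  $H$ have an mgu. For any such mgu $\theta$ we can write
  $\rho=\theta\delta$, and then $Q_1=(\A,\B,\C)\theta$ satisfies
  $Q_1\delta=R$. \qed
\end{proof}

\section{Neutral Arguments and Lifting}\label{sect-neutral}

\subsection{Filters}

Filters, $\Delta$-generality, $\Delta$-lifts and derivation neutrality
are taken from \cite{PM02}.

\begin{definition}[Filter]
  A \emph{filter} $\Delta$ specifies, for each relation symbol $p$, a set
  of \emph{distinguished} argument positions, and for each such position
  $i$ a condition $\Delta(p)(i)$ on terms.
\end{definition}

\begin{definition}[$\Delta$-More General]
  A query $Q'$ is \emph{$\Delta$-more general} than a query $Q$ if they
  have the same sequence of relation symbols and there is a substitution
  $\eta$ such that, for all corresponding atoms $p(t'_1,\dots,t'_n)$ of
  $Q'$ and $p(t_1,\dots,t_n)$ of $Q$:
  \begin{itemize}
  \item $t'_i$ satisfies $\Delta(p)(i)$ if $i$ is distinguished,
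  \item $t'_i\eta=t_i$ if $i$ is not distinguished.
  \end{itemize}
\end{definition}

It is convenient to name these two requirements separately. An atom or a
query is \emph{admissible} if each of its distinguished arguments
satisfies the condition attached to its position. Fix a constant
$\bullet$. The \emph{erasure} $\er{E}$ of an atom, a query or a clause
$E$ is obtained by writing $\bullet$ in place of every distinguished
argument. Notice that $\er{E\sigma}=\er{E}\sigma$ for every substitution
$\sigma$. The definition now reads:
\begin{equation}\label{eq-split}
  \begin{array}{c}
  Q' \text{ is $\Delta$-more general than } Q \quad\text{if and only if}\\[0.5ex]
  Q' \text{ is admissible and } \er{Q'} \text{ is more general than } \er{Q}\;.
  \end{array}
\end{equation}

\subsection{Derivation Neutral Filters}

\begin{definition}[Derivation Neutral]
  A filter $\Delta$ is \emph{DN for a clause} $c$ if, whenever
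  $Q\lral_{c,k}Q_1$ and $Q'$ is $\Delta$-more general than $Q$, there is
  a step $Q'\lral_{c,k}Q'_1$ with $Q'_1$ $\Delta$-more general than
  $Q_1$. It is \emph{DN for a program} if this holds for all the clauses
  of the program.
\end{definition}

\begin{definition}[$\Delta$-Lift]
  A \emph{$\Delta$-lift} of a derivation
  $\xi:=Q_0\lral Q_1\lral\cdots$ is a derivation
  $Q'_0\lral Q'_1\lral\cdots$, at least as long as $\xi$, such that each
  step of $\xi$ is matched by a step with the same clause and position,
  and $Q'_i$ is $\Delta$-more general than $Q_i$ for each $Q_i$ in $\xi$.
\end{definition}

The next result is Theorem~2 of \cite{PM02}. It follows by iterating the
definition of DN, and only standardization apart needs care. For this
point alone, we use the standard fact that two queries which are
instances of each other are variants \cite{Apt97}.

\begin{theorem}[$\Delta$-Lifting]\label{thm-lifting}
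  Suppose that $\Delta$ is DN for $P$ and that $Q'_0$ is $\Delta$-more
  general than $Q_0$. Then every SLD-derivation $\xi$ of $P\cup\{Q_0\}$
  has a $\Delta$-lift that is an SLD-derivation of $P\cup\{Q'_0\}$.
\end{theorem}
\begin{proof}
  Suppose that the lift has been built up to $Q'_i$ and that $\xi$
  continues with $Q_i\lral_{c,k}Q_{i+1}$. As $\Delta$ is DN, there is a
  step $Q'_i\lral_{c,k}Q'_{i+1}$ with $Q'_{i+1}$ $\Delta$-more general
  than $Q_{i+1}$. Its input clause can be replaced by any variant whose
  variables are all new. Indeed, by (\ref{eq-step}) and
  Lemma~\ref{lem-resolvent}, such a variant gives a step
  $Q'_i\lral_{c,k}^{\theta}R$, and each of $R$ and $Q'_{i+1}$ is more
  general than the other. Hence $Q'_{i+1}=R\pi$ for a renaming $\pi$, and
  $\theta\pi$ is an mgu that yields $Q'_{i+1}$ from the new variant. If
  $\xi$ is finite, we end by prolonging the lift to a maximal sequence.
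  \qed
\end{proof}

\section{Syntactic Criteria for DN Filters}\label{sect-criteria}

The substance of the generalization is that DN filters can be read off
the clauses. We state the two criteria of \cite{PM02} and then prove them.

\subsection{Sets of Positions}

\begin{definition}[DN Set of Positions]
  A \emph{set of positions} $\tau$ distinguishes some argument positions
  of each relation symbol. Its filter $\Delta[\tau]$ accepts every term
  at these positions. We call $\tau$ \emph{DN for a clause} if each
  distinguished argument of the head is a variable that occurs only once
  in the head and occurs in the body only inside distinguished arguments.
\end{definition}

\begin{theorem}\label{thm-positions}
  If $\tau$ is DN for every clause of $P$, then $\Delta[\tau]$ is DN
  for $P$.
\end{theorem}

This is a special case of Theorem~\ref{thm-main}, as we check at the end
of the section.

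\subsection{Sets of Positions with Associated Terms}

\begin{definition}[DN Set of Positions with Associated Terms]
  A \emph{set of positions with associated terms} $\tau^+$ distinguishes
  some argument positions $i$ of each relation symbol $p$ and attaches a
  term $\tau^+(p)(i)$ to each of them. Its filter $\Delta[\tau^+]$
  accepts at that position exactly the instances of $\tau^+(p)(i)$. We
  call $\tau^+$ \emph{DN for a clause} $p(s_1,\dots,s_n)\leftarrow\B$ if,
  for each distinguished position $i$ of $p$,
  \begin{itemize}
  \item \textbf{\upshape(DN1)} $s_i$ shares no variable with any $s_j$,
    $j\neq i$,
  \item \textbf{\upshape(DN2)} $s_i$ is more general than $\tau^+(p)(i)$,
  \item \textbf{\upshape(DN3)} $s_i$ shares no variable with any
    undistinguished argument in $\B$,
  \end{itemize}
  and if, moreover,
  \begin{itemize}
  \item \textbf{\upshape(DN4)} for each $q(t_1,\dots,t_m)$ in $\B$ and
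    each distinguished position $j$ of $q$, $t_j$ is an instance of
    $\tau^+(q)(j)$; in other words, $\B$ is admissible.
  \end{itemize}
\end{definition}

We state the main theorem in the sharper form reached in the appendix of
\cite{PM02}, where the input clause and the mgu are arbitrary.

\begin{theorem}\label{thm-main}
  Let $\tau^+$ be DN for a clause $c$ and let $\Delta:=\Delta[\tau^+]$.
  Suppose that $Q\lral_{c,k}Q_1$, that $Q'$ is $\Delta$-more general than
  $Q$, and that $c'$ is a variant of $c$ variable disjoint with $Q'$.
  Then there is a step $Q'\lral_{c,k}Q'_1$ with input clause $c'$, and in
  every such step $Q'_1$ is $\Delta$-more general than $Q_1$.

  In particular, if $\tau^+$ is DN for every clause of $P$, then $\Delta$
  is DN for $P$.
\end{theorem}

\subsection{Proof of the Criteria}

Throughout this subsection, $\tau^+$ is DN for
$c:=p(s_1,\dots,s_n)\leftarrow\B$, and erasure and admissibility refer to
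$\Delta[\tau^+]$. For this filter, every instance of an admissible atom
is admissible.

The second lemma says that a rewriting step survives when the
distinguished arguments are exchanged for admissible ones.

\begin{lemma}[Exchange]\label{lem-exchange}
  If $Q\rew_{c,k}R$ and $Q'$ is an admissible query with
  $\er{Q'}=\er{Q}$, then $Q'\rew_{c,k}R'$ for some $R'$ with
  $\er{R'}=\er{R}$.
\end{lemma}
\begin{proof}
  Let $c\sigma$ be the instance that rewrites $Q$, and let
  $p(t_1,\dots,t_n)$ be the $k$-th atom of $Q'$. For each distinguished
  $i$, the term $t_i$ is an instance of $\tau^+(p)(i)$, hence of $s_i$ by
  \textbf{(DN2)}. By \textbf{(DN1)} and \textbf{(DN3)}, these $s_i$ and
  the erased clause $\er{c}$ are pairwise variable disjoint. So
  Proposition~\ref{prop-glue} gives $\rho$ such that
  \[ \er{c}\rho=\er{c}\sigma \qquad\text{and}\qquad
     s_i\rho=t_i \ \text{ for each distinguished } i\;. \]
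  For the other positions $j$ we have $s_j\rho=s_j\sigma=t_j$, because
  $\er{Q'}=\er{Q}$. Hence $p(t_1,\dots,t_n)$ is the head of $c\rho$, and
  replacing it in $Q'$ by $\B\rho$ is a rewriting step. As
  $\er{\B\rho}=\er{\B\sigma}$, the result has the same erasure as $R$.
  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
  Let $\theta$ be the mgu of the given step, so that
  $Q\theta\rew_{c,k}Q_1$ by (\ref{eq-step}). By (\ref{eq-split}), $Q'$ is
  admissible and $\er{Q'}\eta=\er{Q}$ for some $\eta$. Then
  $Q'\eta\theta$ is admissible and has the same erasure as $Q\theta$, so
  Lemma~\ref{lem-exchange} gives
  \[ Q'\eta\theta \rew_{c,k} R \quad\text{with}\quad \er{R}=\er{Q_1}\;. \]
  By Lemma~\ref{lem-resolvent}, there is a step $Q'\lral_{c,k}Q'_1$ with
  input clause $c'$, and in every such step $Q'_1$ is more general than
  $R$. Hence $\er{Q'_1}$ is more general than $\er{Q_1}$. Finally, each
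  atom of $Q'_1$ is an instance of an atom of $Q'$ or of $\B$, so $Q'_1$
  is admissible by \textbf{(DN4)}. We conclude by (\ref{eq-split}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-positions}]
  Form $\tau^+$ by attaching a variable to each position of $\tau$. Then
  $\Delta[\tau^+]=\Delta[\tau]$ and \textbf{(DN4)} is automatic. The
  hypothesis on $\tau$ gives \textbf{(DN1)}--\textbf{(DN3)}, so
  Theorem~\ref{thm-main} applies. \qed
\end{proof}

Thus the conclusion of Theorem~\ref{thm-lifting} holds under either
criterion. When no position is distinguished, the four conditions are
vacuous and we recover Theorem~\ref{thm-classical}.

\section{Examples}\label{sect-examples}

We first return to the loop of the introduction, then follow the proof on
a non-atomic query, and last show a case where the exchange fails.

\begin{example}[Example~\ref{ex-down} continued]
  The set of positions $\tau$ that distinguishes the second argument of
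  $d$ is DN for $d(s(x),y)\leftarrow d(x,[x|y])$. The first step of the
  derivation leads from $d(z,[\,])$ to $d(x_1,[x_1])$, which is
  $\Delta[\tau]$-more general. By Theorem~\ref{thm-main}, the latter
  query again leads to one that is $\Delta[\tau]$-more general than
  itself, and so on, with new input clauses each time. By
  Theorem~\ref{thm-lifting}, $d(z,t)$ then has an infinite derivation for
  every term $t$. \qed
\end{example}

\begin{example}
  Let $\tau^+$ distinguish only the second position of $p$, with
  associated term $g(z)$. It is DN for
  \[ c := p(f(x),g(y)) \leftarrow q(x),\; p(x,g(h(x,y)))\;. \]
  Take $Q:=p(f(a),w),q(w)$ and $Q':=p(v,g(v)),q(w)$, with
  $\eta:=\{v/f(a)\}$. Resolving the first atom of $Q$ with $c$ gives the
  mgu $\theta:=\{x/a,\,w/g(y)\}$. The three rows of the introduction are
  \[\begin{array}{rcl}
    p(f(a),g(y)),\,q(g(y))    & \rew  & q(a),\,p(a,g(h(a,y))),\,q(g(y))\\
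    p(f(a),g(f(a))),\,q(g(y)) & \rew  & q(a),\,p(a,g(h(a,f(a)))),\,q(g(y))\\
    p(v,g(v)),\,q(w)          & \lral & q(x),\,p(x,g(h(x,f(x)))),\,q(w)\;.
  \end{array}\]
  The second row uses $\rho:=\{x/a,\,y/f(a)\}$. It does not matter that
  $y$ also occurs in the query, since $\rho$ is applied to the clause
  only. Notice too that $\theta$ binds $w$ through a distinguished
  argument and thereby changes $q(w)$. This is why we apply $\theta$
  before exchanging arguments. \qed
\end{example}

\begin{example}
  For $c:=p(x,y)\leftarrow p(y,y)$, distinguish the second position of
  $p$ and attach a variable to it. Only \textbf{(DN3)} fails. The queries
  $p(a,a)$ and $p(a,b)$ are admissible and have the same erasure, but
  they rewrite only to $p(a,a)$ and $p(b,b)$, whose erasures differ.
  These are also their only SLD-derivation steps, so the filter is not DN
  for $c$. \qed
\end{example}

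\section{Related Works}\label{sect-related}

Theorems~\ref{thm-lifting}, \ref{thm-positions} and~\ref{thm-main} are
due to Payet and Mesnard \cite{PM02}. Their proof of
Theorem~\ref{thm-main} unifies the selected atom of $Q'$ with the head of
the new input clause by a product $\sigma\eta\gamma\theta$. Here $\gamma$
renames one input clause into the other, and $\sigma$ matches the
distinguished arguments of the head, as our $\rho$ does in
Lemma~\ref{lem-exchange}. Each factor must leave certain variables alone.
This requires a proposition bounding the variables of $\eta$, a
proposition that transfers \textbf{(DN1)}--\textbf{(DN4)} to variants,
and the temporary assumption that the new input clause avoids $Q$ as well
as $Q'$. The product is then evaluated on the head and on each part of
the resulting query. The temporary assumption is finally removed by two
applications of Apt's Propagation Lemma and a claim on unification with
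variants. None of these auxiliary results is needed above, because the
exchange is made in an instance of $c$ itself, before an input clause is
chosen. The criterion reappears, for binary clauses and atomic queries,
as Theorem~3.39 of \cite{PM06}.

The closest work in method is the same authors' treatment of constraint
logic programs \cite{PM04,PM05,PM09}, which already simplified the proofs
by viewing a query as a set of atoms. The decomposition (\ref{eq-split})
is borrowed from \cite{PM05,PM09}, where erasure is called projection.
Their logical criterion DNlog, which allows the distinguished values in a
solution of a clause constraint to be changed, is a semantic counterpart
of Lemma~\ref{lem-exchange}. In \cite{PM05}, syntactic conditions on flat
rules are shown to imply a logical criterion, which in turn implies
neutrality. These results cover other constraint domains, which we do not
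consider, but they are stated for binary clauses and atomic queries, with
steps that accumulate constraints. To reach Theorem~\ref{thm-main} from
them, one would have to extend them to arbitrary bodies and queries and
translate between constraints and mgus. Our contribution is to carry out
the exchange directly on clause instances, where no normal form, logical
formula or translation is needed.

The remaining ingredients are well known. Derivations by clause instances
underlie St\"ark's completeness proof \cite{Stark90} and are used, for
instance, in \cite{GHMLR26}. Lemma~\ref{lem-resolvent} is Robinson's
lifting argument \cite{Rob65}, in the form that relates rewriting to
narrowing in Hullot's work \cite{Hullot80}. Erasing arguments is a common
program transformation: see the redundant argument filtering of Leuschel
and S{\o}rensen \cite{LS97} and the non-discriminating arguments of
Christiansen and Gallagher \cite{CG09}.

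\section{Conclusion}

Under conditions \textbf{(DN1)}--\textbf{(DN4)}, the generalized lifting
lemma is ordinary lifting preceded by an exchange of arguments in a
clause instance. Each condition is used once. Conditions \textbf{(DN1)}
and \textbf{(DN3)} make the distinguished arguments of the head
independent of each other and of the erased clause, \textbf{(DN2)} lets
them match any admissible terms, and \textbf{(DN4)} keeps the next query
admissible. It would be interesting to see whether the same division
gives equally short proofs for constraint logic programs with non-atomic
queries.

\end{document}
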